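\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FH}{\mathfrak{H}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\db}{\bar{\partial}}
\newcommand{\ep}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\innp}[1]{\langle #1\rangle}

\begin{document}

\title[Gaussian mixture representation]{Gaussian mixture representation for holomorphic Wiener-It\^o integral}
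\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60H05; 60E05; 60F05; 32W05}
\keywords{Complex Wiener-It\^o integral, Gaussian variance mixture, complete monotonicity, Berry-Ess\'een bound, K\"ahler identities}

\begin{abstract}
We prove that every complex multiple Wiener-It\^o integral of bidegree $(p,0)$, $p\ge1$, has the law of a standard complex Gaussian variable multiplied by an independent random scale. Equivalently, unless the integral is zero, its squared modulus has a completely monotone density. In each bidegree $(p,q)$ with $p,q\geq1$ there are integrals without this property. We also show that the logarithm of the scale has a log-concave distribution function. For normalized integrals of bidegree $(p,0)$, we deduce matching Berry-Ess\'een upper and lower bounds, in terms of the first absolute moment, whose constants do not depend on $p$.
\end{abstract}

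\maketitle

\section{Introduction}

Complex multiple Wiener-It\^o integrals go back to It\^o's paper \cite{ito} of 1952, which decomposes the square-integrable functionals of a complex Gaussian field into integrals $I_{p,q}(f)$ indexed by a bidegree $(p,q)$. Much of the recent work asks how the law of such an integral is related to the Gaussian law. The Fourth Moment Theorem of Nualart and Peccati \cite{NuPe} was carried over to the complex setting in \cite{Camp,cl17}. Chen, Chen and Liu \cite{ccl24} bounded the Wasserstein distance to the Gaussian law from above and from below by moments and by contractions. In \cite{ccl26} they found the exact rate along asymptotically normal sequences of a fixed bidegree, a complex counterpart of the theorem of Nourdin and Peccati \cite{NoPe}. Galatan \cite{Gal} compared the absolute moments of order at least one with the Gaussian ones. These results estimate the deviation from normality, but they do not describe the law itself.

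The integrals $I_{p,0}(f)$, which we call \emph{holomorphic}, are the homogeneous polynomials in independent complex Gaussian variables and their $L^2$ limits. Together with their weighted homogeneous analogues, they occur in several fields. The coefficients of the holomorphic multiplicative chaos, which arise from characteristic polynomials of random unitary matrices, are of this kind, and Gaussian variance mixtures appear as their limit laws, see \cite{DG,NPS}. In mathematical physics, the characteristic function of a holomorphic integral is the Landau-Ginzburg integral whose positivity was conjectured by Gaiotto \cite{Gai}. Etingof \cite{Et} proved this positivity when the number of variables is at most the degree.

The main result of this paper, Theorem \ref{thm:main}, is that every holomorphic integral is exactly a Gaussian variance mixture. For every $p\geq1$ and every kernel $f$,
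\begin{equation}\label{eq:intro}
I_{p,0}(f)\overset{d}{=}\sqrt{V}\,N,
\end{equation}
where $N$ is a standard complex Gaussian variable and $V\geq0$ is independent of $N$. No limit is taken and no contraction is assumed to be small. The restriction on the bidegree is necessary, see Remark \ref{rem:sharp}. Firstly, \eqref{eq:intro} explains the Fourth Moment Theorem for these integrals, because the fourth cumulant is twice the variance of $V$. Secondly, it gives sharp comparisons between any two absolute moments of positive order (Corollary \ref{cor:moments}). Thirdly, it determines the Wasserstein distance up to a factor of six. If $F=I_{p,0}(f)$ and $\E[|F|^2]=1$, then, whatever the order $p$,
\[
\E|N|-\E|F|\le d_W(F,N)\le 6\,\big(\E|N|-\E|F|\big).
\]
See Corollary \ref{cor:BE}, and Remark \ref{rem:compare} for a comparison with \cite{ccl24,ccl26}.

The mixing variance has a structure of its own. Theorem \ref{thm:prekopa} is a theorem of Pr\'ekopa type for $V$. It implies that the distribution function of $\log V$ is log-concave, and that $V$ decreases stochastically when the integral is conditioned on part of the Gaussian field. In Theorem \ref{thm:density} we deduce optimal bounds, uniform in $p$, for the derivatives of the density of a holomorphic integral that is close enough to $N$.

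The proofs come from Hodge theory. By Hausdorff's moment theorem, \eqref{eq:intro} amounts to a doubly indexed family of inequalities. We write each of them as an alternating sum of squared norms of differential forms. After the forms are twisted by a second copy of the Fock space, whose commutation relations cancel the curvature of the Gaussian weight, the K\"ahler identities make this sum telescope. Homogeneity rules out the harmonic forms that could change its sign.

In Section \ref{sec:pre} we fix the notation and state the classical theorems that we use. Section \ref{sec:main} contains the representation, its first consequences and its proof. Section \ref{sec:app} applies it to the holomorphic multiplicative chaos and to the enumeration of magic squares. Section \ref{sec:logconcave} is devoted to the mixing variance.

\section{Preliminaries}\label{sec:pre}

Background on complex Wiener-It\^o integrals can be found in \cite{ccl24,cl17,ito}. Let $Z$ be a complex isonormal Gaussian process over a complex separable Hilbert space $\FH$, and fix an orthonormal basis $\{e_r\}$ of $\FH$. The variables $\zeta_r=Z(e_r)$ are independent copies of $N\sim\mathcal{CN}(0,1)$, whose density on $\C$ is $\rho_N(w)=\pi^{-1}e^{-|w|^2}$. Let $\HH_{p,q}$ be the space of integrals $I_{p,q}(f)$ with $f\in\FH^{\odot p}\otimes\FH^{\odot q}$. One has $I_{p,0}(h^{\otimes p})=Z(h)^p$, and the monomials $\zeta^\beta=\prod_r\zeta_r^{\beta_r}$ with $|\beta|=p$ form an orthogonal basis of $\HH_{p,0}$.

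We allow the variables to carry weights. Fix positive integers $\omega=(\omega_r)$, write $\omega\cdot\beta=\sum_r\omega_r\beta_r$, and set
\[
\HH^\omega_p=\overline{\operatorname{span}}\{\zeta^\beta:\ \omega\cdot\beta=p\}\subset L^2(\Omega).
\]
If all weights equal one, then $\HH^\omega_p=\HH_{p,0}$. The substitution $\zeta_r\mapsto e^{\mi\omega_rt}\zeta_r$ preserves the law of $(\zeta_r)$. Hence
\begin{equation}\label{eq:rot}
(F,|G|)\overset{d}{=}(e^{\mi pt}F,|G|),\qquad F\in\HH^\omega_p,\ G\in\HH^\omega_q,\ t\in\R.
\end{equation}
A nonconstant finite sum of real multiple integrals has a density \cite{Shi}. Therefore $\PP(F=0)=0$ for every nonzero $F\in\HH^\omega_p$.

We call $F$ a \emph{Gaussian mixture} if $F\overset{d}{=}\sqrt V N$ for some $V\geq0$ independent of $N$. In this case
\begin{equation}\label{eq:mix}
\E\big[e^{\sqrt t(F-\overline F)}\big]=\E[e^{-tV}],\qquad \E[|F|^{2t}]=\Gamma(1+t)\,\E[V^t],\qquad t>0.
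\end{equation}
So the law of $V$ is unique, and we write $V=V_F$. If $V>0$, then $|F|^2$ has the density $x\mapsto\E[V^{-1}e^{-x/V}]$. By Bernstein's theorem \cite[XIII.4]{Fel}, these are exactly the completely monotone probability densities on $(0,\infty)$, that is, those whose $m$-th derivative has the sign $(-1)^m$ for every $m$.

The distance $d_W(F,G)$ is the supremum of $|\E[g(F)]-\E[g(G)]|$ over $1$-Lipschitz functions $g:\C\to\R$. The distance $d_{TV}(F,G)$ is the same supremum over Borel functions $g:\C\to[0,1]$. The letter $c$ stands for a positive constant whose value may change.

We use the following two theorems.

\begin{theorem}[Hausdorff, see {\cite[VII.3]{Fel}}]\label{thm:hausdorff}
If $\sum_{i=0}^m(-1)^i\binom mi a_{k+i}\geq0$ for all integers $m,k\geq0$, then there is a finite positive measure $\varpi$ on $[0,1]$ such that $a_k=\int y^k\,\varpi(\dd y)$ for all $k\geq0$.
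\end{theorem}

\begin{theorem}[{H\"ormander \cite[Theorem 4.4.2]{Hor}}]\label{thm:hormander}
Let $\varphi$ be plurisubharmonic on $\C^n$. Let $\alpha$ be a form of type $(a,b)$, $b\geq1$, with $\db\alpha=0$ and $\int|\alpha|^2e^{-\varphi}<\infty$. Then $\alpha=\db\gamma$ in the sense of distributions, for a form $\gamma$ of type $(a,b-1)$ with $\int|\gamma|^2(1+|z|^2)^{-2}e^{-\varphi}<\infty$.
\end{theorem}

\section{Gaussian mixture representation for holomorphic Wiener-It\^o integral}\label{sec:main}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $p\geq1$ and let $F=I_{p,0}(f)$ with $0\neq f\in\FH^{\odot p}$, or more generally let $0\ne F\in\HH^\omega_p$. Then there is a random variable $V_F>0$, independent of $N\sim\mathcal{CN}(0,1)$, such that
\[
F\overset{d}{=}\sqrt{V_F}\,N .
\]
Equivalently, $|F|^2$ has a completely monotone density on $(0,\infty)$.

Moreover, if $0\le q<p$ and $G\in\HH^\omega_q$ satisfies $\E[|G|^2]=1$, then $F$ is also a Gaussian mixture under the probability measure $|G|^2\,\dd\PP$.
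\end{theorem}

\begin{remark}\label{rem:sharp}
By conjugation, the representation holds on $\HH_{0,p}$ too. It fails on $\HH_{p,q}$ whenever $p,q\geq1$. To see this, take $F=I_{p,q}(e_1^{\otimes p}\otimes\overline{e_1}^{\otimes q})$. If $p=q$, then $F$ is real and nonzero. If $p>q\geq1$, then $|F|^2=\phi(|\zeta_1|^2)$, where $\phi(x)=c\,x^{p-q}L_q^{(p-q)}(x)^2$ and $L_q^{(p-q)}$ is a Laguerre polynomial. The function $\phi$ has a positive local maximum between $0$ and its first positive zero. So the density of $|F|^2$ is unbounded near a point of $(0,\infty)$ and cannot be monotone. The case $q>p$ follows by conjugation.

The condition $q<p$ in the last assertion is also needed. For $F=G=\zeta_1^p/\sqrt{p!}$, the density of $|F|^2$ under $|G|^2\dd\PP$ tends to zero at the origin.
\end{remark}

\begin{remark}\label{rem:known}
Some cases of Theorem \ref{thm:main} are elementary or implicit in earlier work.
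\begin{itemize}
\item[(1)] If $F$ is a linear form in one block of variables, as a permanent is in its first row, it suffices to condition on the other variables. For $F\in\HH_{2,0}$, Takagi's factorization gives $F=\sum_r\lambda_r\zeta_r^2$ with $\lambda_r\geq0$ in a suitable basis. Then $V_F=2\sum_r\lambda_r^2X_r^2$ with independent real standard Gaussian variables $X_r$. Neither argument applies to a general cubic form.
\item[(2)] The closest earlier work is \cite{Et}. By \eqref{eq:mix}, Theorem \ref{thm:main} says that the function $t\mapsto\E[e^{\sqrt t(F-\overline F)}]$ is completely monotone. Its positivity, which is the zeroth of these inequalities, is the part of Gaiotto's conjecture stated as \cite[Conjecture 1.2]{Et}. Etingof proves it for polynomials in $n\le p$ variables by integrating over complex lines. His Gamma function computation also yields the mixture property in that range. Normal approximation in a fixed chaos concerns the opposite regime $n\to\infty$.
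\item[(3)] The mere monotonicity of the density of $|F|^2$ is within reach of the usual $L^2$ theory of the $\db$-operator; compare Guan's concavity theorem \cite{Guan}. The difficulty lies in the signs of the higher derivatives.
\end{itemize}
\end{remark}

We record two corollaries. They are proved at the end of Section \ref{sec:proof}.

\begin{corollary}\label{cor:moments}
Let $p\geq1$ and $F\in\HH^\omega_p$ with $\E[|F|^2]=1$.
\begin{itemize}
\item[(i)] $\E[\phi(|F|^2)]\geq\E[\phi(|N|^2)]$ for every convex function $\phi:[0,\infty)\to\R$.
\item[(ii)] $\norm{F}_{L^a}/\norm{F}_{L^b}\le\norm{N}_{L^a}/\norm{N}_{L^b}$ for all $0<a<b<\infty$.
\item[(iii)] $\big(\E[|F|^{2k}]/k!\big)_{k\geq0}$ is the moment sequence of a probability measure on $(0,\infty)$.
\end{itemize}
Furthermore, every limit in distribution of variables $F_n\in\HH^\omega_{p_n}$, with arbitrary orders $p_n\geq1$, is a Gaussian mixture.
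\end{corollary}

The constant in (ii) is optimal on each $\HH_{p,0}$ when $\dim\FH=\infty$, as one sees from normalized sums of independent copies. When one exponent equals $2$ and the other is at least $1$, (ii) is due to Galatan \cite[Theorem 5.1]{Gal}, who proves it in every bidegree.

For $F$ with $\E[|F|^2]=1$, put
\[
\delta(F)=\E|N|-\E|F|=\frac{\sqrt\pi}{2}-\E|F|.
\]

\begin{corollary}\label{cor:BE}
Let $p\geq1$ and $F\in\HH^\omega_p$ with $\E[|F|^2]=1$. Then
\begin{equation}\label{eq:BE}
\delta(F)\le d_W(F,N)\le 6\,\delta(F)\le\frac{3\sqrt\pi}{4}\big(\E[|F|^4]-2\big).
\end{equation}
Moreover, $\pi^{-1/2}\delta(F)\le d_{TV}(F,N)\le c\,\delta(F)$ with an absolute constant $c$.
\end{corollary}

\begin{remark}\label{rem:compare}
Let $F\in\HH_{p,0}$ be normalized and $\kappa=\E[|F|^4]-2$. In \cite[Corollary 3.3]{ccl24} the upper bound is
\[
d_W(F,N)\le4\Big(\sum_{r=1}^{p-1}\binom{2r}{r}\Big)^{1/2}\sqrt\kappa .
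\]
By \cite[Theorem 1.1]{ccl26}, both distances are of exact order $\kappa$ far enough along an asymptotically normal sequence of fixed order, with constants that may depend on the order. Those theorems cover all bidegrees. In bidegree $(p,0)$, Corollary \ref{cor:BE} is two-sided for every single integral, with absolute constants. The quantity $\kappa$ could not replace $\delta(F)$ in such a statement, since $\zeta_1^p/\sqrt{p!}$ has $\kappa=\binom{2p}{p}-2$ while $d_W\le2$.
\end{remark}

\subsection{Some technical lemmas and proof of Theorem \ref{thm:main}}\label{sec:proof}

We first work with $n$ variables $\zeta=(\zeta_1,\dots,\zeta_n)$. For an integer $d$, let $\mathcal P_d$ be the span of the monomials $z^\beta$ on $\C^n$ with $\omega\cdot\beta=d$. This space is finite-dimensional, $\mathcal P_0=\C$, and $\mathcal P_d=\{0\}$ for $d<0$. Fix $p\geq1$, a polynomial $P\in\mathcal P_p$, and an integer $k\geq0$.

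For real $\nu$, let $(\nu)_i=\nu(\nu+1)\cdots(\nu+i-1)$ and define
\begin{equation}\label{eq:g}
g_\nu(x)=e^{-x}\sum_{i=0}^k\binom ki(\nu)_i\,x^{k-i},\qquad K_\nu(w)=g_\nu(|w|^2),\quad w\in\C.
\end{equation}
Thus $g_0(x)=x^ke^{-x}$. For $\nu>0$ we have $g_\nu=J^\nu g_0$, where
\[
J^\nu\phi(x)=\frac1{\Gamma(\nu)}\int_0^\infty y^{\nu-1}\phi(x+y)\,\dd y .
\]
Integration by parts gives $g_\nu'=-g_{\nu-1}$ for $\nu>1$. This holds for all $\nu$, because both sides are polynomials in $\nu$. On functions of $w$ we write $\partial,\db$ for the Wirtinger derivatives, and $x=|w|^2$. Then
\begin{equation}\label{eq:Kder}
\db^bK_\nu=(-w)^bg_{\nu-b}(x),\qquad (-1)^m\partial^m\db^mK_\nu=\frac{\dd^m}{\dd x^m}\big(x^mg_{\nu-m}(x)\big).
\end{equation}

Both Theorem \ref{thm:main} and Theorem \ref{thm:prekopa} will follow from the next statement.

\begin{proposition}\label{prop:key}
Let $M\geq1$ and $d$ be integers, and let $\nu\geq M$. For $Q=(Q_0,\dots,Q_M)$ with $Q_a\in\mathcal P_{d+pa}$, put
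\[
B_\nu(Q)=\sum_{a,b=0}^M\E\Big[Q_a(\zeta)\,\overline{Q_b(\zeta)}\,(\partial^a\db^bK_\nu)(P(\zeta))\Big].
\]
Then the Hermitian form $(-1)^MB_\nu$ has at most $\sum_{\ell=0}^{M-1}\dim\mathcal P_{d+p\ell}$ negative eigenvalues.
\end{proposition}

\begin{remark}
Lemma \ref{lem:kahler} below is an instance of the K\"ahler identities of Deligne and Simpson for variations of Hodge structure and harmonic bundles, see \cite{Sim,Zuc}. Lemma \ref{lem:c} is the classical passage from the Toda equations to such a variation, and Lemma \ref{lem:cutoff} is Gaffney's cut-off argument \cite{Gaf}. The alternating signs in Proposition \ref{prop:key} are modelled on those conjectured by Schmid and Vilonen \cite{SV} for Hodge modules on flag varieties. Our bundle has infinite rank and our base is not compact, so we prove what we need directly.
\end{remark}

The form $B_\nu$ depends continuously on $\nu$, and the number of negative eigenvalues cannot increase in a limit. We therefore assume $\nu>M$ until the proposition is proved.

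\begin{lemma}\label{lem:tau}
For $1\le j\le M+1$, the function
\[
\tau_j=(-1)^{j(j-1)/2}\det\big(\partial^a\db^bK_\nu\big)_{0\le a,b<j}
\]
equals $e^{-jx}$ times a polynomial in $x$ with nonnegative coefficients and positive constant term.
\end{lemma}

\begin{proof}
Let $\vartheta=x\,\dd/\dd x$. For $w\neq0$ and an integer $i$ we have $\partial(w^i\phi(x))=w^{i-1}(\vartheta+i)\phi$. If $\phi$ is a polynomial times $e^{-x}$ and $\lambda>0$, integration by parts gives $\vartheta J^\lambda\phi=J^\lambda(\vartheta+\lambda)\phi$. Hence \eqref{eq:Kder} implies, for $b\le M$,
\[
\partial^a\db^bK_\nu=(-1)^bw^{b-a}J^{\nu-b}\Big(\prod_{i=0}^{a-1}(\vartheta+\nu-i)\,g_0\Big)=(-w)^{b-a}J^{\nu-b}(\pi_ag_0).
\]
Here $\pi_a$ is a monic polynomial of degree $a$ that does not depend on $b$. The factors $(-w)^{b-a}$ cancel in the determinant. By Andr\'eief's integral form of the Cauchy-Binet formula, the determinant equals
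\[
\frac{1}{j!\prod_{b<j}\Gamma(\nu-b)}\int_{(0,\infty)^j}\det\big(\pi_a(x+y_i)\big)\,\det\big(y_i^{\nu-b-1}\big)\prod_{i=1}^jg_0(x+y_i)\,\dd y .
\]
The first determinant under the integral is $\prod_{i<l}(y_l-y_i)$. The second is the same product multiplied by $(-1)^{j(j-1)/2}\prod_iy_i^{\nu-j}$. Therefore
\[
\tau_j=\frac{e^{-jx}}{j!\prod_{b<j}\Gamma(\nu-b)}\int_{(0,\infty)^j}\prod_{i<l}(y_l-y_i)^2\prod_{i=1}^j(x+y_i)^k\,y_i^{\nu-j}e^{-y_i}\,\dd y .
\]
The integral converges because $\nu-j>-1$. The formula extends to $w=0$ by continuity.
\end{proof}

Put $\tau_0=1$ and define positive smooth radial functions by
\[
h_j=\tau_{j+1}/\tau_j\quad(0\le j\le M),\qquad h_j=h_M\quad(j>M).
\]
Put also $u_0=0$ and $u_j=h_j/h_{j-1}$ for $j\geq1$. Note that $h_0=K_\nu$.

Let $d_j$ be the determinant in Lemma \ref{lem:tau}, with $d_0=1$. The Desnanot-Jacobi identity, applied to the last two rows and columns of $d_{j+1}$, reads $d_{j+1}d_{j-1}=d_j\,\partial\db d_j-\partial d_j\,\db d_j$. Taking the signs into account, we get $\partial\db\log\tau_j=-u_j$ for $0\le j\le M$. This gives the Toda equations
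\begin{equation}\label{eq:toda}
-\partial\db\log h_j=u_{j+1}-u_j,\qquad 0\le j<M.
\end{equation}

Let $\mathcal R$ be the algebra of quotients of a polynomial in $w,\bar w$ by a polynomial in $|w|^2$ with nonnegative coefficients and positive constant term. It is stable under $\partial$ and $\db$, and its elements grow at most polynomially. By Lemma \ref{lem:tau},
\begin{equation}\label{eq:growth}
(e^{|w|^2}h_j)^{\pm1},\ u_j,\ \partial\log h_j\in\mathcal R,\qquad w\,\partial\log h_j\ \text{ is real and bounded above.}
\end{equation}

Define $c_{a,j}\in\mathcal R$ for $0\le a\le M$ as follows. Let $c_{0,0}=1$, let $c_{a,j}=0$ unless $0\le j\le a$, and let
\[
c_{a+1,j}=h_j^{-1}\partial(h_jc_{a,j})+c_{a,j-1},\qquad 0\le a<M,\quad j\geq0.
\]

\begin{lemma}\label{lem:c}
For $0\le a,b\le M$ and $j\geq0$, we have $c_{a,j}(e^{\mi t}w)=e^{\mi(j-a)t}c_{a,j}(w)$ and
\begin{equation}\label{eq:c}
\db c_{a,j}=-u_{j+1}c_{a,j+1},\qquad \partial^a\db^bK_\nu=\sum_{j=0}^M(-1)^jh_j\,c_{a,j}\,\overline{c_{b,j}} .
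\end{equation}
\end{lemma}

\begin{proof}
The behaviour under rotations follows by induction on $a$. The first identity in \eqref{eq:c} is clear for $a=0$. Suppose that it holds for some $a<M$. Since $c_{a,j}=0$ for $j\geq M$, we may use \eqref{eq:toda} to get
\begin{align*}
\db c_{a+1,j}&=h_j^{-1}\partial(h_j\db c_{a,j})+(\partial\db\log h_j)c_{a,j}+\db c_{a,j-1}\\
&=-h_j^{-1}\partial(h_{j+1}c_{a,j+1})-(u_{j+1}-u_j)c_{a,j}-u_jc_{a,j}=-u_{j+1}c_{a+1,j+1}.
\end{align*}
Now let $S_{a,b}$ be the sum in \eqref{eq:c}. For $a<M$, the first identity gives
\[
\partial S_{a,b}=\sum_j(-1)^j\Big(\partial(h_jc_{a,j})\,\overline{c_{b,j}}-h_{j+1}c_{a,j}\,\overline{c_{b,j+1}}\Big)=S_{a+1,b}.
\]
By conjugation, $\db S_{a,b}=S_{a,b+1}$ for $b<M$. Since $S_{0,0}=K_\nu$, the second identity follows.
\end{proof}

We now introduce the differential forms. Let $\xi,\eta_1,\dots,\eta_n$ be commuting indeterminates. By a \emph{form} we mean a finite sum
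\[
\alpha=\sum\alpha_{j,\beta,I,I'}(z)\ \xi^j\eta^\beta\,\dd z_I\wedge\dd\bar z_{I'},\qquad z\in\C^n,
\]
whose coefficients are smooth unless stated otherwise. At each point $z$ we declare the monomials $\xi^j\eta^\beta\,\dd z_I\wedge\dd\bar z_{I'}$ orthogonal, with squared length $\beta!\,W_j(z)$, where
\[
W_j(z)=\pi^{-n}e^{-|z|^2}h_j(P(z)).
\]
We write $|\alpha|$ for the pointwise length. The inner product $\innp{\cdot,\cdot}$, the norm $\norm{\cdot}$ and the space $L^2$ are obtained by integrating against Lebesgue measure. A star denotes the formal adjoint, and $\{S,T\}=ST+TS$. The monomial above has \emph{degree} $|I|+|I'|$ and \emph{level}
\[
\ell=j+|\beta|+n-|I|.
\]
Each level contains finitely many monomials, and all of them have $j\le\ell$. We abbreviate $\dd z=\dd z_1\wedge\dots\wedge\dd z_n$.

Let $\ep_r$ and $\bar\ep_r$ be exterior multiplication by $\dd z_r$ and $\dd\bar z_r$, and let $\iota_r,\bar\iota_r$ be their adjoints. Then $\{\ep_r,\iota_s\}=\{\bar\ep_r,\bar\iota_s\}=\delta_{rs}$, and all other pairs anticommute. Write $\partial_r=\partial/\partial z_r$, $\db_r=\partial/\partial\bar z_r$ and $P_r=\partial_rP$. On the terms containing $\xi^j$, put
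\[
\nabla_r=\partial_r+\partial_r\log W_j,\qquad \theta_r=\eta_r+P_r\,\xi .
\]
Their adjoints are $\nabla_r^*=-\db_r$ and $\theta_r^*=\partial/\partial\eta_r+\overline{P_r}\,\xi^*$, where $\xi^*$ sends $\xi^j$ to $u_j(P)\xi^{j-1}$. Finally, define
\[
D_1=\sum_r(\bar\ep_r\db_r+\ep_r\theta_r),\qquad D_2=\sum_r(\ep_r\nabla_r+\bar\ep_r\theta_r^*),\qquad \Lambda=\sum_r\bar\iota_r\iota_r,
\]
and $\Delta_i=\{D_i,D_i^*\}$. Both $D_1$ and $D_2$ raise the degree by one. The operator $D_1$ preserves the level, and $D_2$ lowers it by one.

\begin{lemma}\label{lem:kahler}
We have $D_1^2=D_2^2=0$ and
\begin{equation}\label{eq:kahler}
[\Lambda,D_1]=D_2^*,\qquad[\Lambda,D_2]=-D_1^* .
\end{equation}
On forms of level $\ell<M$ we have $\Delta_1=\Delta_2$.
\end{lemma}

\begin{proof}
The operators $\db_r$ and $\theta_s$ all commute with one another, because $P$ is holomorphic. So do their adjoints. This gives $D_1^2=D_2^2=0$. The identities \eqref{eq:kahler} follow from $[\Lambda,\ep_r]=\bar\iota_r$ and $[\Lambda,\bar\ep_r]=-\iota_r$. They imply
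\[
\Delta_2-\Delta_1=\{D_2,[\Lambda,D_1]\}+\{D_1,[\Lambda,D_2]\}=[\Lambda,\{D_1,D_2\}].
\]
Since $\Lambda$ does not change $j$, it suffices to show that $\{D_1,D_2\}$ vanishes on the terms containing $\xi^j$ with $j<M$. We have
\[
\{D_1,D_2\}=\sum_{r,s}\Big(\ep_r\ep_s[\nabla_r,\theta_s]+\bar\ep_r\bar\ep_s[\db_r,\theta_s^*]+\ep_r\bar\ep_s\big([\nabla_r,\db_s]+[\theta_r,\theta_s^*]\big)\Big).
\]
On the terms containing $\xi^j$,
\begin{align*}
[\nabla_r,\theta_s]&=\big(\partial_r\partial_sP+P_rP_s\,(\partial\log u_{j+1})(P)\big)\,\xi,\\
[\nabla_r,\db_s]&=\delta_{rs}-P_r\overline{P_s}\,(\partial\db\log h_j)(P),\\
[\theta_r,\theta_s^*]&=-\delta_{rs}-P_r\overline{P_s}\,(u_{j+1}-u_j)(P).
\end{align*}
The first commutator is symmetric in $r,s$, and so is its adjoint $[\db_r,\theta_s^*]$. Hence these two contribute nothing. The last two commutators cancel for $j<M$, by \eqref{eq:toda}.
\end{proof}

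On levels $\ell<M$ we write $\Delta=\Delta_1=\Delta_2$. This operator preserves level and degree, and it commutes with $D_1$ and $D_2$. It is elliptic, with principal part $-\sum_r\partial_r\db_r$. Let $\mathcal G_\lambda=(\lambda+\Delta)^{-1}$, $\lambda>0$, be the resolvent of its Friedrichs extension from the compactly supported forms of level $\ell$. Let $\Pi$ be the orthogonal projection onto the kernel of this extension. By the spectral theorem,
\begin{equation}\label{eq:Pi}
\lambda\mathcal G_\lambda\to\Pi\quad\text{strongly as }\lambda\downarrow0 .
\end{equation}

Fix a smooth compactly supported function $\chi:\C^n\to[0,1]$ equal to one near the origin, and let $\chi_L(z)=\chi(z/L)$. If $T$ is one of $D_1,D_2,D_1^*,D_2^*$, then
\begin{equation}\label{eq:comm}
\big|[T,\chi_L]\alpha\big|\le cL^{-1}|\alpha|,
\end{equation}
because $\theta_r$ and $\theta_r^*$ commute with multiplication by $\chi_L$.

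\begin{lemma}\label{lem:cutoff}
Let $T$ be as above and let $\ell<M$.
\begin{itemize}
\item[(a)] If $\alpha,\gamma,T\alpha,T^*\gamma\in L^2$, then $\innp{T\alpha,\gamma}=\innp{\alpha,T^*\gamma}$.
\item[(b)] If $\alpha$ has level $\ell$ and $\alpha,\Delta\alpha\in L^2$, then $\innp{\Delta\alpha,\alpha}=\norm{D_i\alpha}^2+\norm{D_i^*\alpha}^2$ for $i=1,2$. In particular, $\Delta$ is symmetric on such forms.
\item[(c)] If $\gamma\in L^2$ is a smooth form of level $\ell$, then $\mathcal G_\lambda\gamma$ is the only smooth solution in $L^2$, of level $\ell$, of $(\lambda+\Delta)\alpha=\gamma$. If also $D_i\gamma\in L^2$, then $D_i\mathcal G_\lambda\gamma=\mathcal G_\lambda D_i\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), replace $\alpha$ by $\chi_L\alpha$, use \eqref{eq:comm} and let $L\to\infty$. For (b), write
\[
\innp{\Delta\alpha,\chi_L^2\alpha}=\sum_{T\in\{D_i,D_i^*\}}\Big(\norm{\chi_LT\alpha}^2+2\innp{\chi_LT\alpha,[T,\chi_L]\alpha}\Big).
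\]
By \eqref{eq:comm}, the norms $\norm{\chi_LT\alpha}$ stay bounded. Thus $T\alpha\in L^2$, and the identity follows as $L\to\infty$. In (c), smoothness is elliptic regularity, and uniqueness follows from (b). Finally, $D_i\mathcal G_\lambda\gamma$ belongs to $L^2$ by (b), and it solves the equation with right-hand side $D_i\gamma$.
\end{proof}

The homogeneity of $P$ enters at this point. Let $U_t$ act on forms by the substitution
\[
z_r\mapsto e^{\mi\omega_rt}z_r,\qquad\eta_r\mapsto e^{-\mi\omega_rt}\eta_r,\qquad\xi\mapsto e^{-\mi pt}\xi,
\]
which is applied to the differentials as well. It is unitary, because the $h_j$ are radial. It commutes with $D_1=\db+(\sum_r\eta_r\dd z_r+\xi\,\dd P)\wedge$, where $\db$ on forms means $\sum_r\bar\ep_r\db_r$. Hence it commutes with $\Delta$ and $\Pi$.

Let $|\omega|=\omega_1+\dots+\omega_n$. We say that $\alpha$ has \emph{charge} $d$ if $U_t\alpha=e^{\mi(d+|\omega|)t}\alpha$ for all $t$. For an entire function $A$, the Taylor expansion shows that
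\begin{equation}\label{eq:charge}
A(z)\,\xi^j\eta^\beta\,\dd z\ \text{ has charge }d\quad\Longleftrightarrow\quad A\in\mathcal P_{d+pj+\omega\cdot\beta}.
\end{equation}
For $\ell<M$, let $\mathcal N_{\ell,d}$ be the space of forms $\alpha\in L^2$ of degree $n$, level $\ell$ and charge $d$ such that $\Delta\alpha=0$.

\begin{lemma}\label{lem:harmonic}
For $\ell<M$ we have $\dim\mathcal N_{\ell,d}\le\dim\mathcal P_{d+p\ell}$.
\end{lemma}

\begin{proof}
Let $\alpha\in\mathcal N_{\ell,d}$. By Lemma \ref{lem:cutoff}(b), it is annihilated by $D_1$, $D_2$, $D_1^*$ and $D_2^*$.

\emph{Step 1. We show that $(1+|z|)^i\alpha\in L^2$ for every $i$.} Put $X=\sum_r\omega_rz_r\iota_r$ and $\bar X=\sum_r\omega_r\bar z_r\bar\iota_r$. The anticommutation relations give
\[
\{D_2,X\}-\{D_1,\bar X\}=\sum_r\omega_r\big(z_r\partial_r-\bar z_r\db_r+\ep_r\iota_r-\bar\ep_r\bar\iota_r\big)+\sum_r\omega_rz_r\partial_r\log W_j .
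\]
Differentiating the charge condition at $t=0$ shows that the first sum multiplies the $\xi^j\eta^\beta$-part of $\alpha$ by the constant $d+|\omega|+pj+\omega\cdot\beta$. By Euler's identity $\sum_r\omega_rz_rP_r=pP$ and \eqref{eq:growth}, the second sum equals
\[
-\sum_r\omega_r|z_r|^2+p\,(w\,\partial\log h_j)(P)\le c-|z|^2 .
\]
Let $\phi\geq0$ be smooth with compact support. Since $\alpha$ is annihilated by the four operators,
\[
\big\langle\big(\{D_2,\phi X\}-\{D_1,\phi\bar X\}\big)\alpha,\alpha\big\rangle=0 .
\]
We have $\{D_2,\phi X\}=\phi\{D_2,X\}+[D_2,\phi]X$, and likewise for $D_1$ and $\bar X$. It follows that
\[
\int\phi\,|z|^2|\alpha|^2\le c\int\big(\phi+|z|\,|\dd\phi|\big)|\alpha|^2,
\]
with $c$ independent of $\phi$. Take $\phi=\chi_L(1+|z|^2)^i$. The right-hand side is then at most a constant times $\int(1+|z|^2)^i|\alpha|^2$, uniformly in $L$. The claim follows from Fatou's lemma and induction on $i$.

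\emph{Step 2. Reduction to a polynomial.} Call a form $\gamma$ of level $\ell$ with measurable coefficients \emph{tempered} if $(1+|z|)^{-i}\gamma\in L^2$ for some $i$. By \eqref{eq:growth}, this means that for some $i\geq0$ all its coefficients are square-integrable against $e^{-\varphi_i}$, where
\[
\varphi_i=|z|^2+|P|^2+i\log(1+|z|^2).
\]
These weights are plurisubharmonic. The operator $\Theta=\sum_r\ep_r\theta_r$ has polynomial coefficients, so it preserves temperedness, and $D_1=\db+\Theta$. We claim that, in the sense of distributions,
\begin{equation}\label{eq:reduce}
\alpha=A\,\xi^\ell\,\dd z+D_1\gamma\qquad\text{with }A\in\mathcal P_{d+p\ell}\text{ and }\gamma\text{ tempered}.
\end{equation}

Consider any tempered form $\alpha'$ of degree $n$ and charge $d$ with $D_1\alpha'=0$. Let $\alpha'_b$ be its part of type $(n-b,b)$, where $b$ is maximal with $\alpha'_b\neq0$. The part of $D_1\alpha'$ of type $(n-b,b+1)$ is $\db\alpha'_b$, so $\db\alpha'_b=0$. If $b\geq1$, apply Theorem \ref{thm:hormander} to the coefficient of each $\xi^j\eta^\beta$. This gives a tempered form $\gamma'$ of type $(n-b,b-1)$ with $\db\gamma'=\alpha'_b$. After averaging $e^{-\mi(d+|\omega|)t}U_t\gamma'$ over $t\in[0,2\pi]$, we may assume that $\gamma'$ has charge $d$. Then
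\[
\alpha'-D_1\gamma'=\alpha'-\alpha'_b-\Theta\gamma'
\]
has the same properties as $\alpha'$, with a smaller value of $b$.

Starting from $\alpha$ and repeating this step, we reach a form $\sum_{j+|\beta|=\ell}A_{j,\beta}\,\xi^j\eta^\beta\,\dd z$ with $\db A_{j,\beta}=0$. Its coefficients are entire, and $A_{j,\beta}\in\mathcal P_{d+pj+\omega\cdot\beta}$ by \eqref{eq:charge}. Division by the polynomials $\theta_r=\eta_r+P_r\xi$ gives
\[
\sum A_{j,\beta}\,\xi^j\eta^\beta=A\,\xi^\ell+\sum_r\theta_rC_r,\qquad A=\sum A_{j,\beta}\prod_r(-P_r)^{\beta_r}\in\mathcal P_{d+p\ell}.
\]
Here the $C_r$ are polynomials in $z,\xi,\eta$, homogeneous of degree $\ell-1$ in $(\xi,\eta)$. Since $\sum_r\theta_rC_r\,\dd z=D_1(\sum_rC_r\,\iota_r\dd z)$, this proves \eqref{eq:reduce}.

\emph{Step 3.} Suppose that $\dim\mathcal N_{\ell,d}>\dim\mathcal P_{d+p\ell}$. Taking a linear combination of identities \eqref{eq:reduce}, we find a nonzero $\alpha\in\mathcal N_{\ell,d}$ such that $\alpha=D_1\gamma$ with $\gamma$ tempered. By Step 1, $|\gamma||\alpha|$ is integrable. Since $D_1^*\alpha=0$, \eqref{eq:comm} gives
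\[
\innp{\alpha,\chi_L\alpha}=\innp{\gamma,[D_1^*,\chi_L]\alpha}\longrightarrow0\qquad(L\to\infty).
\]
Hence $\alpha=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
For $0\le j\le M$, define
\[
\sigma_j=\sum_{a=0}^MQ_a(z)\,c_{a,j}(P(z))\ \xi^j\,\dd z .
\]
This form depends linearly on $Q$. It has degree $n$ and level $j$. By Lemma \ref{lem:c}, it has charge $d$, and
\begin{equation}\label{eq:alt}
B_\nu(Q)=\sum_{j=0}^M(-1)^j\norm{\sigma_j}^2 .
\end{equation}
The forms $\sigma_j$, and their images under any product of the operators $D_i,D_i^*$, have coefficients of polynomial growth. So they all belong to $L^2$.

We have $\ep_r\sigma_j=0$, and $\sigma_j$ does not contain $\eta$. Therefore the first identity in \eqref{eq:c} gives
\[
\mu_j:=D_1\sigma_j=-D_2\sigma_{j+1}\quad(0\le j<M),\qquad \mu_{-1}:=-D_2\sigma_0=0 .
\]
Let $j<M$. Since $\Lambda\sigma_j=0$ and $D_1\mu_{j-1}=0$, the identities \eqref{eq:kahler} give $D_1^*\sigma_j=\Lambda\mu_{j-1}$ and $D_1\Lambda\mu_{j-1}=-D_2^*\mu_{j-1}$. Thus
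\[
\Delta\sigma_j=D_1^*\mu_j-D_2^*\mu_{j-1}.
\]
Fix $\lambda>0$, and put $b_j=\innp{\mathcal G_\lambda\mu_j,\mu_j}\geq0$ and $b_{-1}=0$. By Lemma \ref{lem:cutoff},
\begin{equation}\label{eq:tele}
\begin{aligned}
\norm{\sigma_j}^2-\innp{\lambda\mathcal G_\lambda\sigma_j,\sigma_j}&=\innp{\Delta\mathcal G_\lambda\sigma_j,\sigma_j}=\innp{\mathcal G_\lambda\sigma_j,\Delta\sigma_j}\\
&=\innp{D_1\mathcal G_\lambda\sigma_j,\mu_j}-\innp{D_2\mathcal G_\lambda\sigma_j,\mu_{j-1}}=b_j+b_{j-1}.
\end{aligned}
\end{equation}

At the last level we need only an inequality. Let $\alpha=\mathcal G_\lambda\mu_{M-1}$. By Lemma \ref{lem:cutoff},
\[
b_{M-1}=-\innp{D_2^*\alpha,\sigma_M},\qquad\norm{D_2^*\alpha}^2\le\innp{(\lambda+\Delta)\alpha,\alpha}=b_{M-1}.
\]
The Cauchy-Schwarz inequality yields $b_{M-1}\le\norm{\sigma_M}^2$. Now multiply \eqref{eq:tele} by $(-1)^{M-1-j}$ and sum over $j<M$. The right-hand sides add up to $b_{M-1}$. Letting $\lambda\downarrow0$ and using \eqref{eq:Pi}, we obtain
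\[
\sum_{j=0}^{M-1}(-1)^{M-1-j}\big(\norm{\sigma_j}^2-\norm{\Pi\sigma_j}^2\big)\le\norm{\sigma_M}^2 .
\]
By \eqref{eq:alt}, it follows that $(-1)^MB_\nu(Q)\geq0$ whenever $\Pi\sigma_j=0$ for all $j<M$. The projection $\Pi$ preserves degree and charge, and its range consists of smooth forms, so $\Pi\sigma_j\in\mathcal N_{j,d}$. By Lemma \ref{lem:harmonic}, these conditions on $Q$ define a subspace of codimension at most $\sum_{j<M}\dim\mathcal P_{d+pj}$. The proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The first assertion corresponds to $q=0$ and $G=1$, so we treat general $G$. We claim that for all integers $m,k\geq0$,
\begin{equation}\label{eq:ineq}
\E\Big[|G|^2\,\frac{\dd^m}{\dd x^m}\big(x^{m+k}e^{-x}\big)\Big|_{x=|F|^2}\Big]\geq0 .
\end{equation}
This is trivial for $m=0$, so let $m\geq1$. The function of $x$ is bounded and continuous. By approximation in $L^2(\Omega)$, we may therefore assume that $F=P(\zeta)$ and $G=Q_m(\zeta)$, with $P\in\mathcal P_p$ and $Q_m\in\mathcal P_q$ polynomials in finitely many variables. Apply Proposition \ref{prop:key} with
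\[
M=\nu=m,\qquad d=q-pm .
\]
For $\ell<m$ we have $d+p\ell\le q-p<0$, so $\mathcal P_{d+p\ell}=\{0\}$. Hence $(-1)^mB_m(0,\dots,0,Q_m)\geq0$. By \eqref{eq:Kder}, this is \eqref{eq:ineq}.

Put $a_k=\E[|G|^2|F|^{2k}e^{-|F|^2}]/k!$, so that $\sum_ka_k=1$. Leibniz's rule gives
\[
\frac1{(m+k)!}\frac{\dd^m}{\dd x^m}\big(x^{m+k}e^{-x}\big)=\sum_{i=0}^m(-1)^i\binom mi\frac{x^{k+i}e^{-x}}{(k+i)!}.
\]
Thus \eqref{eq:ineq} is the hypothesis of Theorem \ref{thm:hausdorff}, and $a_k=\int y^k\,\varpi(\dd y)$. Summing over $k$ shows that $(1-y)^{-1}\varpi(\dd y)$ is a probability measure on $[0,1)$. Let $Y$ have this law, independently of $N$, and put $V=Y/(1-Y)$. For $0<t<1$,
\[
\E\big[|G|^2e^{-t|F|^2}\big]=\sum_{k\geq0}a_k(1-t)^k=\E\Big[\frac{1-Y}{1-(1-t)Y}\Big]=\E\Big[\frac1{1+tV}\Big]=\E\big[e^{-tV|N|^2}\big].
\]
So the law of $|F|^2$ under $|G|^2\dd\PP$ is that of $V|N|^2$. Since $\PP(F=0)=0$, we have $V>0$ almost surely. By \eqref{eq:rot}, the law of $F$ under $|G|^2\dd\PP$ is rotation invariant. It is therefore the law of $\sqrt VN$.
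\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:moments}]
Since $\E[V_F]=1$, (i) is Jensen's inequality conditionally on $N$. By \eqref{eq:mix}, $\norm{F}_{L^a}/\norm{N}_{L^a}=\Vert\sqrt{V_F}\Vert_{L^a}$, which is nondecreasing in $a$. This is (ii), and (iii) is also contained in \eqref{eq:mix}. Finally, $\PP(|F_n|^2>t)\geq e^{-1}\PP(V_{F_n}>t)$. If $F_n$ converges in distribution, then $(V_{F_n})$ is tight, and any subsequential limit is a mixing variance for the limit of $F_n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:BE}]
Write $R=\sqrt{V_F}$, $s^2=\E[(R-1)^2]$ and $m_1=\E|N|=\sqrt\pi/2$. Since $\E[R^2]=1$,
\begin{equation}\label{eq:s}
\delta(F)=m_1(1-\E[R])=\tfrac12m_1s^2,\qquad s^2\le\E[(R^2-1)^2]=\tfrac12\big(\E[|F|^4]-2\big).
\end{equation}
This proves the last inequality in \eqref{eq:BE}. The first one follows from the test function $w\mapsto|w|$.

For the middle one, let $g$ be $1$-Lipschitz. Its average $\tilde g(y)$ over the circle $|w|=y$ is also $1$-Lipschitz. Put $v(t)=\E[g(tN)]$ for $t>0$. Then
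\begin{align*}
v'(t)&=\E\big[\tilde g'(t|N|)\,|N|\big]=\int_0^\infty\tilde g'(y)\,2y^2t^{-3}e^{-y^2/t^2}\,\dd y,\\
v''(t)&=t^{-1}\,\E\big[\tilde g'(t|N|)\,|N|\,(2|N|^2-3)\big].
\end{align*}
We have $\E[|N|(2|N|^2-3)^2]=6m_1$. Hence $|v'(1)|\le m_1$ and, by the Cauchy-Schwarz inequality, $|v''(t)|\le\sqrt6\,m_1/t$. Taylor's formula gives
\[
|v(t)-v(1)-v'(1)(t-1)|\le\sqrt6\,m_1(t\log t-t+1)\le\sqrt6\,m_1(t-1)^2 .
\]
Substituting $t=R$ and using \eqref{eq:s}, we get $|\E[g(F)]-\E[g(N)]|\le(1+2\sqrt6)\delta(F)\le6\delta(F)$.

If instead $g$ takes values in $[0,1]$, then $0\le v\le1$. Differentiating the Gaussian density shows that $|v'|$ and $|v''|$ are bounded on $[\frac12,\infty)$ by an absolute constant. So the Taylor remainder is again at most $c(t-1)^2$ for all $t>0$, and $d_{TV}(F,N)\le c\,\delta(F)$. For the lower bound, take $g(w)=e^{-|w|^2}$ and use $\E[R^2]=1$:
\[
d_{TV}(F,N)\geq\E\Big[\frac1{1+R^2}\Big]-\frac12=\E\Big[\frac{(R^2-1)^2}{4(1+R^2)}\Big]\geq\frac{s^2}4=\frac{\delta(F)}{\sqrt\pi}.\qedhere
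\]
\end{proof}

\section{Application}\label{sec:app}

For $\theta>0$, the coefficients $A_n$ of the holomorphic multiplicative chaos are defined by
\begin{equation}\label{eq:hmc}
\exp\Big(\sqrt\theta\sum_{r\geq1}\frac{\zeta_r}{\sqrt r}\,t^r\Big)=\sum_{n\geq0}A_nt^n,\qquad|t|<1 .
\end{equation}
Najnudel, Paquette and Simm \cite{NPS} proved that, for $\theta<1/2$, the normalized coefficients converge in distribution to a Gaussian mixture as $n\to\infty$. We show that the mixture structure is already present for each $n$, and for every $\theta$.

For $\theta=1$ the moments have a combinatorial meaning, found by Diaconis and Gamburd \cite{DG}. Let $\mathcal M_k(n)$ be the number of $k\times k$ matrices with nonnegative integer entries whose rows and columns all sum to $n$, with $\mathcal M_0(n)=1$. Then
\begin{equation}\label{eq:magic}
\E[|A_n|^{2k}]=\mathcal M_k(n).
\end{equation}
Indeed, if $\Phi(t)$ denotes the series \eqref{eq:hmc}, then $\E[\prod_{i=1}^k\Phi(t_i)\overline{\Phi(s_i)}]=\prod_{i,j}(1-t_i\overline{s_j})^{-1}$, and one compares the coefficients of $\prod_it_i^n\overline{s_i}^{\,n}$.

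\begin{theorem}\label{thm:hmc}
For every $\theta>0$ and $n\geq1$, the coefficient $A_n$ is a Gaussian mixture. For every $n\geq1$, the sequence $(\mathcal M_k(n)/k!)_{k\geq0}$ is the moment sequence of a probability measure on $(0,\infty)$. In particular,
\[
k\,\mathcal M_{k+1}(n)\,\mathcal M_{k-1}(n)\geq(k+1)\,\mathcal M_k(n)^2,\qquad k\geq1 .
\]
\end{theorem}

\begin{proof}
Take $\omega_r=r$. Each monomial $\zeta^\beta$ in $A_n$ satisfies $\omega\cdot\beta=n$, so $A_n\in\HH^\omega_n$. Apply Theorem \ref{thm:main}, \eqref{eq:mix} and \eqref{eq:magic}. The last inequality is the Cauchy-Schwarz inequality for the moments of $V_{A_n}$.
\end{proof}

The first assertion remains true, with the same proof, if the exponential in \eqref{eq:hmc} is replaced by any formal power series and the numbers $\sqrt{\theta/r}$ by any complex numbers.

\section{Log-concavity for the mixing variance}\label{sec:logconcave}

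Proposition \ref{prop:key} has so far been used only when it allows no negative eigenvalue. The case of one negative eigenvalue describes how $V_F$ depends on $F$. For integers $m,k\geq0$, let $S_m$ and $T_k$ have the densities $x^me^{-x}/m!$ and $x^ke^{-x}/k!$ on $(0,\infty)$. Take $S_m$, $T_k$ and $V_F$ independent, with $V_0=0$, and put
\[
\Psi_{m,k}(F)=\PP(S_mV_F\le T_k)\in(0,1].
\]

\begin{theorem}\label{thm:prekopa}
Let $p\geq1$.
\begin{itemize}
\item[(i)] The functions $F\mapsto-\log\Psi_{m,k}(F)$ and $F\mapsto-\log\E[e^{F-\overline F}]$ are plurisubharmonic on every finite-dimensional subspace of $\HH^\omega_p$.
\item[(ii)] For every $F\in\HH^\omega_p$, the function $x\mapsto\PP(V_F\le e^x)$ is log-concave on $\R$.
\item[(iii)] Let $F\in\HH^\omega_p$, and let $F'$ be its conditional expectation given any subfamily of the variables $\zeta_r$. Then $\PP(V_F\le v)\le\PP(V_{F'}\le v)$ for all $v>0$.
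\end{itemize}
\end{theorem}

\begin{remark}
For $m=0$ and equal weights, the statement about $\Psi_{m,k}$ follows from Berndtsson's complex Pr\'ekopa theorem \cite{Ber}, because $S_0V_F\overset{d}{=}|F|^2$. To reach $V_F$ itself one needs $m\to\infty$. For $F\in\HH_{2,0}$, Remark \ref{rem:known}(1) identifies (ii) with the (B)-inequality of Cordero-Erausquin, Fradelizi and Maurey \cite{CFM} for dilates of ellipsoids. For $F=I_{p,0}(f)$ the basis of $\FH$ is arbitrary, so (iii) shows that $V_F$ stochastically dominates $|\innp{f,h^{\otimes p}}|^2\,V_{\zeta_1^p}$ for every unit vector $h$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:prekopa}]
(i) With the notation \eqref{eq:g} and \eqref{eq:Kder}, let
\[
\psi(w)=\frac{(-1)^m}{m!\,k!}\,\partial^m\db^mK_{m+1}(w)=\frac1{m!\,k!}\frac{\dd^m}{\dd x^m}\big(x^mg_1(x)\big).
\]
Note that $g_1(x)/k!=\PP(T_k\geq x)$. For $v>0$, integrating by parts $m$ times gives
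\[
\E[\psi(\sqrt vN)]=\int_0^\infty\frac{x^me^{-x/v}}{m!\,v^{m+1}}\,\PP(T_k\geq x)\,\dd x=\PP(vS_m\le T_k).
\]
Also $\psi(0)=1$. By Theorem \ref{thm:main}, $\Psi_{m,k}(F)=\E[\psi(F)]$. Since $\psi$ is Lipschitz, $\Psi_{m,k}$ is Lipschitz on $\HH^\omega_p$. Subharmonicity is preserved by locally uniform limits. So it suffices to take polynomials $P,\tilde P\in\mathcal P_p$ and to prove that
\[
u(\lambda)=\E\big[\psi\big(P(\zeta)+\lambda\tilde P(\zeta)\big)\big],\qquad\lambda\in\C,
\]
satisfies $u\,\partial\db u\le|\partial u|^2$. As $P$ is arbitrary, we may take $\lambda=0$.

Apply Proposition \ref{prop:key} with $M=\nu=m+1$ and $d=-pm$. Then $\sum_{\ell<M}\dim\mathcal P_{d+p\ell}=1$, so $(-1)^mB_{m+1}$ has at most one positive eigenvalue. For $Q=(0,\dots,0,y_0,y_1\tilde P)$ with $y_0,y_1\in\C$, we have
\[
\frac{(-1)^m}{m!\,k!}B_{m+1}(Q)=|y_0|^2u(0)+2\operatorname{Re}\big(y_1\overline{y_0}\,\partial u(0)\big)+|y_1|^2\,\partial\db u(0).
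\]
This form on $\C^2$ is therefore not positive definite. Since $u(0)>0$, its determinant is at most zero, which is the required inequality.

Next, $\Psi_{m,0}(F/\sqrt m)=\E[(1+V_F/m)^{-m-1}]$ tends to $\E[e^{-V_F}]=\E[e^{F-\overline F}]$ as $m\to\infty$. By Jensen's inequality, it lies between $e^{-2\E[|F|^2]}$ and $1$. The limit is continuous in $F$, and the sub-mean value inequality passes to the limit by dominated convergence.

(ii) We have $V_{\lambda F}\overset{d}{=}|\lambda|^2V_F$. By (i), $-\log\Psi_{m,m}(\lambda F)$ is a radial subharmonic function of $\lambda$, hence a convex function of $\log|\lambda|$. This says that $x\mapsto\PP(V_FS_m/T_m\le e^x)$ is log-concave. As $m\to\infty$, $S_m/T_m\to1$ in probability. The inequality defining log-concavity passes to the limit at points of continuity, and then to all points by right continuity.

(iii) Let $F_\lambda$ be obtained from $F$ by replacing $\zeta_r$ with $\lambda\zeta_r$ for every $\zeta_r$ outside the subfamily. This is a polynomial in $\lambda$ of degree at most $p$, with coefficients in $\HH^\omega_p$. We have $F_0=F'$, and $F_\lambda\overset{d}{=}F$ for $|\lambda|=1$. By (i), $-\log\Psi_{m,m}(F_\lambda/\sqrt v)$ is subharmonic in $\lambda$. The sub-mean value inequality on the unit circle gives
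\[
\Psi_{m,m}(F/\sqrt v)\le\Psi_{m,m}(F'/\sqrt v).
\]
Let $m\to\infty$ as in (ii).
\end{proof}

Herry, Malicet and Poly \cite{HMP} showed that, on a fixed chaos, convergence to the Gaussian law implies convergence of all derivatives of the density. The optimal rate in a fixed bidegree is given in \cite[Theorem 1.1]{ccl26}. For holomorphic integrals, Theorem \ref{thm:prekopa} gives a version in which neither the threshold nor the constants depend on the order.

\begin{theorem}\label{thm:density}
Let $l\geq0$ be an integer. Let $p\geq1$ and $F\in\HH^\omega_p$ satisfy $\E[|F|^2]=1$ and
\[
\delta(F)\le\frac1{150\,(l+2)^2}.
\]
Then $F$ has a density $\rho_F$ of class $C^l$ on $\R^2$, and
\[
\tfrac12\,\delta(F)\le\max_{|\beta|\le l}\norm{\partial^\beta(\rho_F-\rho_N)}_\infty\le c(l)\,\delta(F),
\]
where $\partial^\beta$ denotes a partial derivative on $\R^2$ and $c(l)$ depends only on $l$.
\end{theorem}

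\begin{proof}
Let $R$ and $s$ be as in \eqref{eq:s}, and put $b=l+2$. We may assume $s>0$. The hypothesis gives $s\le1/(8b)\le1/16$, so that $a:=1/(4s)\geq2b$. By Chebyshev's inequality,
\[
\PP(R\le1-2s)\le\tfrac14,\qquad\PP(R\le1+2s)\geq\tfrac34 .
\]
Moreover, $\log\frac{1+2s}{1-2s}\le\frac{4s}{1-4s^2}\le4s\log3$. By Theorem \ref{thm:prekopa}(ii), $\log\PP(R\le e^x)$ is concave in $x$. If it is finite at $\log(1-2s)$, then its chord between $\log(1-2s)$ and $\log(1+2s)$ has slope at least $a$. In either case,
\[
\PP(R\le t)\le\Big(\frac t{1-2s}\Big)^a\le\Big(\frac{4t}3\Big)^a,\qquad0<t\le\tfrac12 .
\]
Integrating by parts and using $a\geq2b$, we obtain
\begin{equation}\label{eq:neg}
\E\big[R^{-b}\mathbf 1_{\{R\le1/2\}}\big]\le2^{b}\Big(\frac23\Big)^a\Big(1+\frac b{a-b}\Big)\le c\,2^bs^2 .
\end{equation}
Hence the density $\rho_F(w)=\E[R^{-2}\rho_N(w/R)]$ can be differentiated $l$ times under the expectation, and it is of class $C^l$.

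Fix $w$ and $|\beta|\le l$, and put $v(t)=t^{-2-|\beta|}(\partial^\beta\rho_N)(w/t)$. Then $\partial^\beta(\rho_F-\rho_N)(w)=\E[v(R)]-v(1)$. Since $\rho_N$ is a Schwartz function, $v$, $v'$ and $v''$ are bounded by $c(l)$ on $[\frac12,\infty)$, and $|v(t)|\le c(l)t^{-b}$ on $(0,\frac12]$, uniformly in $w$. Therefore
\[
|v(t)-v(1)-v'(1)(t-1)|\le c(l)\big((t-1)^2+t^{-b}\mathbf 1_{\{t\le1/2\}}\big).
\]
The upper bound now follows from \eqref{eq:s} and \eqref{eq:neg}. For the lower bound, $\E[R^2]=1$ gives
\[
\rho_F(0)-\rho_N(0)=\frac1\pi\E\Big[\frac{(R^2-1)^2}{R^2}\Big]\geq\frac{s^2}\pi=\frac{4}{\pi^{3/2}}\,\delta(F)\geq\frac12\,\delta(F).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ber}
B.~Berndtsson.
\newblock Prekopa's theorem and Kiselman's minimum principle for plurisubharmonic functions.
\newblock {\em Math. Ann.}, 312:785--792, 1998.

\bibitem{Camp}
S.~Campese.
\newblock Fourth moment theorems for complex Gaussian approximation. Preprint.
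\newblock {\em arXiv:1511.00547}, 2015.

\bibitem{ccl24}
H.~Chen, Y.~Chen, and Y.~Liu.
\newblock Berry-Ess\'een bound for complex Wiener-It\^o integral. Preprint.
\newblock {\em arXiv}, July 2024.

\bibitem{ccl26}
H.~Chen, Y.~Chen, and Y.~Liu.
\newblock Optimal Gaussian approximation for complex Wiener-It\^o integrals. Preprint.
\newblock {\em arXiv:2610.04532}, 2026.

\bibitem{cl17}
Y.~Chen and Y.~Liu.
\newblock On the fourth moment theorem for complex multiple Wiener-It\^o integrals.
\newblock {\em Infin. Dimens. Anal. Quantum Probab. Relat. Top.}, 20(1):1750005, 2017.

\bibitem{CFM}
D.~Cordero-Erausquin, M.~Fradelizi, and B.~Maurey.
\newblock The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems.
\newblock {\em J. Funct. Anal.}, 214:410--427, 2004.

\bibitem{DG}
P.~Diaconis and A.~Gamburd.
\newblock Random matrices, magic squares and matching polynomials.
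\newblock {\em Electron. J. Combin.}, 11(2):R2, 2004.

\bibitem{Et}
P.~Etingof.
\newblock On some special cases of Gaiotto's positivity conjecture.
\newblock {\em SIGMA}, 20:063, 2024.

\bibitem{Fel}
W.~Feller.
\newblock {\em An introduction to probability theory and its applications, Vol. II}.
\newblock Wiley, second edition, 1971.

\bibitem{Gaf}
M.~P. Gaffney.
\newblock A special Stokes's theorem for complete Riemannian manifolds.
\newblock {\em Ann. of Math.}, 60:140--145, 1954.

\bibitem{Gai}
D.~Gaiotto.
\newblock Sphere quantization of Higgs and Coulomb branches and analytic symplectic duality.
\newblock {\em J. High Energy Phys.}, 01:188, 2025.

\bibitem{Gal}
A.~Galatan.
\newblock Sharp moment comparisons for Gaussian chaoses. Preprint.
\newblock {\em arXiv:2612.29892}, 2026.

\bibitem{Guan}
Q.~Guan.
\newblock A sharp effectiveness result of Demailly's strong openness conjecture.
\newblock {\em Adv. Math.}, 348:51--80, 2019.

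\bibitem{HMP}
R.~Herry, D.~Malicet, and G.~Poly.
\newblock Superconvergence phenomenon in Wiener chaoses.
\newblock {\em Ann. Probab.}, 52(3):1162--1200, 2024.

\bibitem{Hor}
L.~H\"ormander.
\newblock {\em An introduction to complex analysis in several variables}.
\newblock North-Holland, third edition, 1990.

\bibitem{ito}
K.~It\^o.
\newblock Complex multiple Wiener integral.
\newblock {\em Japan. J. Math.}, 22:63--86, 1952.

\bibitem{NPS}
J.~Najnudel, E.~Paquette, and N.~Simm.
\newblock Secular coefficients and the holomorphic multiplicative chaos.
\newblock {\em Ann. Probab.}, 51(4):1193--1248, 2023.

\bibitem{NoPe}
I.~Nourdin and G.~Peccati.
\newblock The optimal fourth moment theorem.
\newblock {\em Proc. Amer. Math. Soc.}, 143(7):3123--3133, 2015.

\bibitem{NuPe}
D.~Nualart and G.~Peccati.
\newblock Central limit theorems for sequences of multiple stochastic integrals.
\newblock {\em Ann. Probab.}, 33(1):177--193, 2005.

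\bibitem{SV}
W.~Schmid and K.~Vilonen.
\newblock Hodge theory and unitary representations of reductive Lie groups.
\newblock In {\em Frontiers of mathematical sciences}, pages 397--420. International Press, 2011.

\bibitem{Shi}
I.~Shigekawa.
\newblock Derivatives of Wiener functionals and absolute continuity of induced measures.
\newblock {\em J. Math. Kyoto Univ.}, 20(2):263--289, 1980.

\bibitem{Sim}
C.~T. Simpson.
\newblock Higgs bundles and local systems.
\newblock {\em Publ. Math. Inst. Hautes \'Etudes Sci.}, 75:5--95, 1992.

\bibitem{Zuc}
S.~Zucker.
\newblock Hodge theory with degenerating coefficients: $L_2$ cohomology in the Poincar\'e metric.
\newblock {\em Ann. of Math.}, 109:415--476, 1979.

\end{thebibliography}

\end{document}
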